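# Polyregular Model Checking: Exact Complexity for Simple For-Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lopez and Stefański gave a decision procedure for first-order Hoare triples of for-programs, a language for polyregular string functions over an infinite alphabet. We determine the complexity of this problem for simple for-programs, the target of their compiler. For all fixed $d,q\ge2$, with at most $d$ nested loops, a $\Sigma_q$ precondition and a $\Pi_q$ postcondition, it is $(\kappa-1)$-EXPSPACE-complete, where $\kappa=\max(q,\lfloor(d+q)/2\rfloor)$. If booleans may be reset, the same holds with $\kappa=\max(d,q)$. For high-level programs, an improved compilation locates the complexity within three exponentials, in terms of a syntactic depth parameter.

## 1 Introduction

A Hoare triple $\{\varphi\}\,P\,\{\psi\}$ asserts that the program $P$ maps every string satisfying $\varphi$ to a string satisfying $\psi$. Such assertions are decidable when $P$ is polyregular and the specifications are first-order [1], at the price of a tower of exponentials. This paper asks how high the tower must be, given the number $d$ of nested loops in the program and the number $q$ of quantifier blocks in the specifications.

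**Verification through logic.** Lopez and Stefański [8] compile a Python-like language into *simple for-programs* (their Theorem 1), and then reduce verification to first-order satisfiability on words. Their bound on the quantifier rank grows by $b^2+b+1$ for each nested loop that modifies $b$ booleans, and multiplies the rank of the postcondition by up to $d+1$. They note that the target problem is TOWER-complete, but do not classify the verification problem for given $d$ and $q$.

**Verification through automata.** A simple for-program is also a pebble transducer, with at most $d$ pebbles and exponentially many states. Checking such transducers against automata is known as typechecking [9]. Engelfriet [4] solves it in $(k+2)$-fold exponential time for $k$ pebbles; see also [5]. After converting the specifications to automata, this gives a tower of height $d+q+O(1)$, the best earlier bound that we know. For general pebble automata, one exponential per pebble is unavoidable [6, 10].

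**Contributions.** We replace $d+q+O(1)$ by the exact height. For simple for-programs and fixed $d,q\ge2$, verification is complete for $k$-fold exponential space, where
$$k=\max\bigl(q,\lfloor(d+q)/2\rfloor\bigr)-1 .$$
As in [8], the number of letter constants is unbounded, and our lower bounds use this. The first values of $k$ are:

| | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d=6$ | $d=7$ |
|---|---|---|---|---|---|---|
| $q=2$ | 1 | 1 | 2 | 2 | 3 | 3 |
| $q=3$ | 2 | 2 | 2 | 3 | 3 | 4 |
| $q=4$ | 3 | 3 | 3 | 3 | 4 | 4 |

The saving has two causes. First, one exponential pays for a loop and a quantifier block of the postcondition together. Second, because the booleans of [8] are never reset, one exponential also pays for two nested loops. With resets, an extension proposed in [8], only the first saving remains, and we prove that the exact value becomes $k=\max(d,q)-1$.

We also give a quantitative version of the compilation theorem of [8], in which reversing a generator adds one to its loop depth instead of doubling it. For high-level programs, the resulting upper and lower bounds are three exponentials apart.

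**Outline.** Section 2 states the main theorem. Section 3 proves the upper bounds, and Section 4 the lower bounds. High-level programs are treated in Section 5, and Section 6 lists the remaining questions.

## 2 Simple For Programs and Hoare Triples

**Programs.** Words are taken over an infinite alphabet $\mathcal D$. Conditions and statements are given by the following grammar, where $a\in\mathcal D$, $b$ is a boolean variable, and $x,y$ are position variables:

```
c ::= b | x < y | label(x) = a | not c | c and c
s ::= skip | print a | print label(x) | b := true | let b in s
    | s ; s | if c then s else s | for→ x do s | for← x do s
```

Loops run over all positions of the input, forward or backward. The statement `let b in s` declares $b$ with the value false. A *simple for-program* is a statement without free variables. Up to moving declarations to the start of the enclosing loop body or program, this is the model of [1, 8]. The *loop depth* is the maximal number of nested loops, so copying the input takes depth one.

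We call these programs *write-once*. *Resettable* programs may also use `b := false`.

**Specifications.** Formulas quantify over positions, and use $<$, $=$ and tests $\mathsf{label}(x)=a$. The class $\Sigma_q$ consists of prenex formulas with $q$ alternating, possibly empty, quantifier blocks, the first being existential. The class $\Pi_q$ is its dual.

The problem $\mathrm{Verif}(d,q)$ takes sentences $\varphi\in\Sigma_q$ and $\psi\in\Pi_q$, and a program $P$ of loop depth at most $d$. It asks whether $\{\varphi\}\,P\,\{\psi\}$ is valid.

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-EXPSPACE allows space $\exp_k(n^{O(1)})$. Reductions run in polynomial time.

**Theorem 1.** *Fix $d,q\ge2$. The problem $\mathrm{Verif}(d,q)$ is $(\kappa-1)$-EXPSPACE-complete, where*

- *$\kappa=\max(q,\lfloor(d+q)/2\rfloor)$ for write-once programs;*
- *$\kappa=\max(d,q)$ for resettable programs.*

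*An invalid triple of size $n$ has a counterexample of length at most $\exp_\kappa(n^{O(1)})$. If $d\ge q$, hardness holds for a fixed precondition and a fixed postcondition.*

## 3 From Simple For Programs to Automata

Fix $d$, $q$ and an instance of size $n$. We write $E_k$ for any bound $\exp_k(p(n))$, where the polynomial $p$ depends only on $d$ and $q$.

Let $\Gamma$ consist of the constants of the instance and one extra letter. Replacing all other letters by the extra one affects no test in the program or the specifications. We may therefore restrict inputs to $\Gamma^*$.

### 3.1 Patterns

We describe outputs using the classical correspondence between quantifier blocks and concatenation (see [13]). We define monoids $T_r$ and morphisms $\tau_r:\Gamma^*\to T_r$ by induction, starting from the trivial monoid $T_0$.

For $r\ge1$, an *$r$-pattern* of length $m\le n$ is a sequence
$$\pi=(t_0,a_1,t_1,\dots,a_m,t_m),\qquad t_i\in T_{r-1},\quad a_i\in\Gamma .$$
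A word *matches* $\pi$ if it factors as $u_0a_1u_1\cdots a_mu_m$ with $\tau_{r-1}(u_i)=t_i$ for all $i$. Thus a 1-pattern is just a word, to be found as a subsequence. Every word $u$ matches exactly one $r$-pattern of length zero, namely $(\tau_{r-1}(u))$.

Two patterns of total length at most $n$ are multiplied by concatenating them and multiplying the two adjacent elements of $T_{r-1}$. Cutting a factorization in two shows that
$$uv\text{ matches }\pi\iff \pi=\pi'\pi''\text{ for some }\pi'\text{ matched by }u\text{ and }\pi''\text{ matched by }v. \tag{1}$$

Let $T_r$ be the monoid of sets of $r$-patterns, with the elementwise product. Let $\tau_r(u)$ be the set of patterns matched by $u$. By (1), this is a morphism. An $r$-pattern takes $E_{r-1}$ bits, an element of $T_r$ takes $E_r$ bits, and their products are computable in the same space.

**Lemma 2.** *For every $\Sigma_q$ sentence of size at most $n$, there is a set of $q$-patterns, decidable in space $E_{q-1}$ from the sentence, such that a word satisfies the sentence exactly when it matches a pattern in the set.*

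The routine proof is in the appendix.

### 3.2 Program Languages

Name each position variable after the nesting level of its loop, so that there are at most $d$ names. A *marked word* for a substatement $s$ of $P$ is an input word in which each position variable in scope at $s$ is attached to one position.

Let $\beta,\beta'$ be valuations of the booleans in scope at $s$. We define $L(s,\beta,\beta',\pi)$ as the set of marked words on which $s$, started in $\beta$, ends in $\beta'$ and prints a word matching $\pi$. The family $\mathcal F(h,r)$ consists of these languages, for all substatements of loop depth at most $h$ and all $r$-patterns.

We measure families in two ways, and the proof alternates between them.

**Definition 3.** Let $k\ge1$, and consider a family of languages indexed by strings of $E_{k-1}$ bits.

1. It is in $\mathsf N_k$ if each member has a nondeterministic automaton whose states take $E_{k-1}$ bits. Initial states, final states and transitions must be decidable in space $E_{k-1}$ from the instance and the index.
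2. It is in $\mathsf M_k$ if all members are recognized by a single monoid morphism $\alpha$ whose values take $E_{k-1}$ bits. The unit, the images of letters, the product, and the membership of $w$ in a member (given its index and $\alpha(w)$) must be computable in space $E_{k-1}$ from the instance.

These devices read words over $\Gamma$ with arbitrary sets of variables attached to the letters, but their answers only matter on correctly marked words. Their procedures may return anything on strings that are not genuine values.

Both classes increase with $k$, and
$$\mathsf M_k\subseteq\mathsf N_k\subseteq\mathsf M_{k+1}. \tag{2}$$
Indeed, a morphism is a deterministic automaton. For the second inclusion, the disjoint union of the automata of a family in $\mathsf N_k$ has $E_k$ states, so its transition relations take $E_k$ bits.

**Lemma 4.** *Let $k\ge r$. If the members of $\mathcal F(h,r)$ whose statement is a loop form a family in $\mathsf N_k$, then $\mathcal F(h,r)\in\mathsf N_k$. The same holds for $\mathsf M_k$. In particular, $\mathcal F(0,r)\in\mathsf M_r$.*

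*Proof.* An execution of $s$ consists of at most $n$ steps, each of which is a test, a declaration, an atomic instruction, or a complete run of an outermost loop of $s$. Choose the sequence of steps, the valuations between them, and one pattern per step, with product $\pi$. This choice takes $E_{r-1}$ bits.

By (1), $L(s,\beta,\beta',\pi)$ is a union over these choices. Each term is an intersection of at most $n$ languages of loops with a condition on the subsequence of marked letters. That condition is recognized by the morphism that keeps the first $d$ marked letters of a word.

For $\mathsf N_k$, guess the choice and take a product automaton. For $\mathsf M_k$, take the product of the two morphisms, and enumerate the choices to decide membership. ∎

### 3.3 Iteration

**From morphisms to automata.** A pattern names at most $n$ output letters, so at most $n$ iterations of a loop contribute one. All other iterations can be described one level lower. This lets us add a loop without paying an exponential. The lemma holds for both kinds of programs.

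**Lemma 5.** *Let $h\ge1$, $k\ge r\ge1$ and $r'=\max(r-1,1)$. If $\mathcal F(h-1,r)\in\mathsf N_k$ and $\mathcal F(h-1,r')\in\mathsf M_k$, then $\mathcal F(h,r)\in\mathsf N_k$.*

*Proof.* By Lemma 4, it suffices to treat a loop with variable $y$ and body $s$, for given $\beta,\beta',\pi$. Write $w_i$ for the word $w$ with $y$ attached to position $i$. Let $\alpha$ be the morphism for $\mathcal F(h-1,r')$.

Suppose that iteration $i$ starts in the valuation $\gamma$. From $\alpha(w_i)$ we can compute its final valuation: it is the unique $\gamma'$ such that $w_i\in L(s,\gamma,\gamma',\sigma)$ for some $r'$-pattern $\sigma$. We can also compute $\tau_{r-1}$ of its output. This value is trivial if $r=1$, and is the set of those $\sigma$ otherwise. Both computations take space $E_{k-1}$.

The automaton reads $w$ and runs four components in parallel.

1. It keeps the $\alpha$-value of the prefix read so far, and a guess for that of the remaining suffix. Each guess must equal the image of the next letter times the next guess, and the last guess must be the unit. By backward induction, all guesses are then correct, so $\alpha(w_i)$ is available at position $i$. This is the usual simulation of look-ahead, going back to [2].
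2. It keeps the valuation between consecutive iterations, checks each update using $\alpha(w_i)$, and checks that the loop starts in $\beta$ and ends in $\beta'$. For a backward loop, the valuations are guessed in reverse order.
3. It initially guesses at most $n$ triples $(\gamma_j,\gamma'_j,\pi_j)$, and runs the automata for $L(s,\gamma_j,\gamma'_j,\pi_j)$. It shows the mark $y$ to the $j$-th automaton at exactly one position $i_j$, using distinct positions for distinct $j$. It checks that iteration $i_j$ starts in $\gamma_j$, and that all these automata accept.
4. It assigns the pattern $\pi_j$ to iteration $i_j$. To every other iteration it assigns the pattern of length zero matched by its output. It multiplies these patterns in execution order, on the right for a forward loop and on the left for a backward loop. The product must be $\pi$.

States take $E_{k-1}$ bits. By (1), acceptance implies that the output matches $\pi$. Conversely, if the output matches $\pi$, then (1) splits $\pi$ among the iterations. At most $n$ pieces have positive length, and these supply the guesses of the third component. ∎

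**From automata to morphisms.** By (2), returning to morphisms costs one exponential. For write-once programs, the same exponential pays for one more loop. The reason is that a loop changes its state only a few times, and each change happens at the next position that passes a test. Positions located by successive searches are known as *rankers*, or *turtle programs* [11, 14]. Our searches look for transitions of an automaton instead of letters.

**Lemma 6.** *For write-once programs, if $\mathcal F(h-1,1)\in\mathsf N_k$, then $\mathcal F(h,1)\in\mathsf M_{k+1}$.*

*Proof.* We build a morphism for a forward loop with variable $y$ and body $s$. Backward loops are symmetric. The product over the at most $n$ loops, together with Lemma 4, then gives the result.

Let $Q$ be the state set of the disjoint union of the automata for the languages of $s$, so that $|Q|\le E_k$. For a word $u$, let $\delta(u)\subseteq Q^2$ be its transition relation. Let $\delta(u,i)$ be the relation of $u$ with $y$ attached to position $i$. Each language $L$ of $s$ has a set $S_L\subseteq Q^2$, the product of its initial and final states, such that
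$$w_i\in L\iff\delta(w,i)\cap S_L\ne\emptyset .$$

A *search* is a sequence $\bar S=S_1\cdots S_m$ of subsets of $Q^2$, with $m\le2n+1$. Its *value* in $u$ is defined by $g_u(\varepsilon)=0$ and
$$g_u(\bar S\,S)=\min\{\,i>g_u(\bar S):\delta(u,i)\cap S\neq\emptyset\,\},$$
where $\min\emptyset=\infty$. A search is *basic* if all its sets are singletons.

Let $\alpha(u)$ consist of $\delta(u)$ and a table comparing the values of all basic searches with each other and with $\infty$. It takes $(|Q|+1)^{O(n)}$ bits, which is an $E_k$ bound because $k\ge1$. We prove three properties, all with algorithms in space $E_k$.

*(a) From $\alpha(u)$ one can compare the values of arbitrary searches.* The value $g_u(\bar S\,S)$ depends on $\bar S$ only through $g_u(\bar S)$, and
$$g_u(\bar S\,S)=\min_{p\in S}\,g_u(\bar S\,\{p\}).$$
Going from left to right, we use the table to replace each set by a minimizing singleton. We obtain either a basic search of the same length and value, or the answer $\infty$.

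*(b) One can compute $\alpha(uv)$ from $\alpha(u)$ and $\alpha(v)$.* First, $\delta(uv)=\delta(u)\delta(v)$. For $S\subseteq Q^2$, put $S'=S\,\delta(v)^{-1}$ and $S''=\delta(u)^{-1}S$, using composition and converse of relations. For a position $i$ of $u$, the relation $\delta(uv,i)$ meets $S$ exactly when $\delta(u,i)$ meets $S'$. For a position $i$ of $v$, the relation $\delta(uv,|u|+i)$ meets $S$ exactly when $\delta(v,i)$ meets $S''$.

Given $S_1\cdots S_m$, use (a) to find the largest $j\le m$ with $g_u(S'_1\cdots S'_j)<\infty$. Then
$$g_{uv}(S_1\cdots S_m)=\begin{cases}g_u(S'_1\cdots S'_m)&\text{if }j=m,\\ |u|+g_v(S''_{j+1}\cdots S''_m)&\text{if }j<m.\end{cases}$$
Values of the first kind are at most $|u|$, and values of the second kind exceed $|u|$. Two values of the same kind are compared by (a), which also detects $\infty$. This determines the table of $uv$, so $\alpha$ is a morphism.

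*(c) The value $\alpha(w)$ determines the behaviour of the loop.* Fix $\beta$, $\beta'$ and a 1-pattern $a_1\cdots a_\ell$. The *configuration* between two iterations is the pair $(\gamma,j)$, where $\gamma$ is the valuation and $j$ is maximal such that $a_1\cdots a_j$ is a subsequence of the output so far.

Suppose that we know a search $\bar S$ and the configuration $(\gamma,j)$ reached after $g_w(\bar S)$ iterations. Initially these are $\varepsilon$ and $(\beta,0)$. A *candidate* is a pair $(\gamma',j')\ne(\gamma,j)$ with $j\le j'\le\ell$. Its language is $L(s,\gamma,\gamma',a_{j+1}\cdots a_{j'})$.

An iteration $i$ started in $(\gamma,j)$ changes the configuration exactly when $w_i$ belongs to the language of some candidate. The new configuration is then the candidate with this property whose $j'$ is largest. So we use (a) to choose a candidate whose language $L$ minimizes $g_w(\bar S\,S_L)$, breaking ties by the largest $j'$. If no candidate gives a finite value, $(\gamma,j)$ is the final configuration. Otherwise we continue with $\bar S\,S_L$ and the chosen candidate.

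Since booleans are write-once, the configuration changes at most $2n$ times. Searches of length $2n+1$ therefore suffice. We accept if the final configuration is $(\beta',\ell)$. ∎

### 3.4 Deciding a Triple

*Proof of the upper bounds in Theorem 1.* Consider write-once programs first. We have $\mathcal F(0,1)\in\mathsf M_1$, and Lemmas 5 and 6 give
$$\mathcal F(2j,1)\in\mathsf M_{j+1}\ \Longrightarrow\ \mathcal F(2j+1,1)\in\mathsf N_{j+1}\ \Longrightarrow\ \mathcal F(2j+2,1)\in\mathsf M_{j+2}.$$
Hence
$$\mathcal F(h,1)\in\mathsf M_{\lceil h/2\rceil+1}. \tag{3}$$

Put $\kappa(h,r)=\max(r,\lfloor(h+r)/2\rfloor)$. We show by induction on $h$ that $\mathcal F(h,r)\in\mathsf N_{\kappa(h,r)}$ for $2\le r\le q$. The case $h=0$ is Lemma 4. For $h\ge1$ we apply Lemma 5, whose first hypothesis holds by induction. Its second hypothesis is $\mathcal F(h-1,r-1)\in\mathsf M_{\kappa(h,r)}$.

- For $r=2$, this follows from (3), since $\lceil(h-1)/2\rceil+1=\lfloor(h+2)/2\rfloor$.
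- For $r\ge3$, it follows from the induction hypothesis and (2), since $\kappa(h-1,r-1)=\kappa(h,r)-1$.

For resettable programs, the same induction gives $\mathcal F(h,r)\in\mathsf N_{\max(h,r)}$ for $1\le r\le q$. The second hypothesis of Lemma 5 comes from Lemma 4 if $h=1$. If $h\ge2$, it comes from the induction hypothesis and (2), since $\max(h-1,r')=\max(h,r)-1$.

In both cases, $\mathcal F(d,q)\in\mathsf N_\kappa$. An automaton for counterexamples guesses patterns $\pi_1$ for $\varphi$ and $\pi_2$ for $\neg\psi$, as given by Lemma 2. It checks that the input matches $\pi_1$ by computing $\tau_{q-1}$ on the factors of a guessed factorization. In parallel, it runs the automaton for $L(P,\emptyset,\emptyset,\pi_2)$.

Its states take $E_{\kappa-1}$ bits. Hence a shortest accepted word has length at most $E_\kappa$, and Savitch's theorem decides emptiness in space $E_{\kappa-1}$. ∎

## 4 From Tilings to Hoare Triples

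Fix $K\ge1$. An instance of *corridor tiling* gives a number $n\ge1$ in unary, a finite set of tiles, two distinguished tiles and a border colour. Each tile has four colours, called $\mathsf{left}$, $\mathsf{right}$, $\mathsf{val}$ and $\mathsf{next}$. A solution is a nonempty sequence of rows of $\exp_K(n)$ tiles such that:

- neighbours in a row agree on their common side, and both ends of each row have the border colour;
- the $\mathsf{next}$ colour of a tile is the $\mathsf{val}$ colour of the tile with the same index in the following row, if there is one;
- the very first and very last tiles are the distinguished ones.

The existence of a solution is $K$-EXPSPACE-complete, by the standard encoding of space-bounded computations (see [3]). All loops in this section run forward.

### 4.1 Nested Counters

We encode rows with Stockmeyer's nested counters [12]. At the lowest level we use Zimin words, which a write-once loop can navigate. Words of this kind serve a related purpose for partially ordered automata in [7].

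Let $\Delta_K$ be the given set of tiles. For $1\le k<K$, let $\Delta_k$ be a fresh copy of $\{0,1\}^2$, in which the tile $(v,c)$ has
$$\mathsf{val}=v,\qquad\mathsf{next}=v\oplus c,\qquad\mathsf{left}=c,\qquad\mathsf{right}=v\wedge c.$$
These tiles add a carry to a binary number written with its least significant bit first. We also use letters $a_1,\dots,a_n$, and brackets $[_k$ and $]_k$.

A $Z_0$-word is a tile of $\Delta_1$. A $Z_i$-word consists of two $Z_{i-1}$-words separated by $a_i$. A *1-block* is a $Z_n$-word enclosed in $[_1$ and $]_1$. A *$(k+1)$-block* is a word
$$[_{k+1}\ t_0B_0\ t_1B_1\cdots t_mB_m\ ]_{k+1},$$
where each $t_i\in\Delta_{k+1}$, and each $B_i$ is a $k$-block, called the *address* of $t_i$.

A *$k$-cell* is a position labelled in $\Delta_k$. Its *value* is its $\mathsf{val}$ colour, and its *index* is the number of earlier $k$-cells in its $k$-block. We write $B_k(z)$ for the first $k$-block that opens after position $z$. Thus $B_k(z)$ is the address of $z$ if $z$ is a $(k+1)$-cell, and it is the following $k$-block if $z$ is a $k$-cell.

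A word is *well shaped* if it meets the following conditions.

- **(W1)** It is a nonempty concatenation of $K$-blocks.
- **(W2)** Consecutive $k$-cells of a $k$-block agree on their common side. For $k<K$, the first one has left colour 1. The $K$-cells respect the border colour and the distinguished tiles.
- **(W3)** For $k<K$, all $k$-cells of the first $k$-block of the word have value 0. Moreover, a $k$-block is last in its $(k+1)$-block exactly when its last $k$-cell is $(1,1)$.

**Lemma 7.** *Being well shaped is decided by a write-once statement of loop depth 2. On nonempty words, it is also expressed by a $\Pi_2$ sentence. Both have polynomial size.*

*Proof.* Call a condition *local in $C$* if it restricts only the first letter, the last letter and the adjacent pairs of the subsequence of letters from $C$. Such a condition is $\Pi_2$. A program checks it by looping over $x$, with an inner loop that finds the next letter from $C$ and detects whether an earlier one exists. One more loop detects the empty word.

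It remains to write (W1)–(W3) as polynomially many local conditions.

The nesting of blocks, and the alternation of 1-cells with the letters $a_i$, are local in the whole alphabet. The Zimin shape says that, for each $i$, the letter $a_i$ alternates within each 1-block with the other letters of $\{a_i,\dots,a_n,[_1,]_1\}$. This is local in that set.

Condition (W2) is a conjunction of conditions local in $\Delta_k\cup\{[_k,]_k\}$ or in $\Delta_K$. The first part of (W3) says that no $k$-cell of value 1 precedes the first $]_k$, which restricts a first letter. The second part is local in $\Delta_k\cup\{[_k,]_{k+1}\}$. ∎

For a $k$-cell $x$, let $V_k(x,z)$ be the value of the $k$-cell of $B_k(z)$ that has the same index as $x$. The remaining constraints are
$$V_k(x,x)=\mathsf{next}(x)\quad\text{for every $k$-cell $x$ such that $B_k(x)$ exists.} \tag{$C_k$}$$
Call a word *1-sound* if it is well shaped, and *$(k+1)$-sound* if it is $k$-sound and satisfies $(C_k)$.

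**Lemma 8.** *Let $k\le K$. In a $k$-sound word, every $k$-block has $\exp_k(n)$ $k$-cells. If $k\ge2$, the values in the address of each $k$-cell spell its index in binary. The tiling instance has a solution exactly when a $(K+1)$-sound word exists.*

*Proof.* The case $k=1$ is immediate. Suppose that the claim holds for some $k<K$, and that $(C_k)$ holds. By (W2), successive $k$-blocks count modulo $\exp_{k+1}(n)$. By (W3), they start at zero, and a $(k+1)$-block ends exactly at an overflow. This proves the claim for $k+1$.

Consequently, the $K$-blocks of a $(K+1)$-sound word form a solution. Conversely, a solution becomes such a word once brackets, separators and addresses are inserted. ∎

It follows that a test for $(C_k)$ only needs to be correct on $k$-sound words: any other word already fails an earlier test.

### 4.2 Checking with Programs

**Lemma 9.** *For $k\le K$, there is a statement of polynomial size that computes $V_k(x,z)$ on $k$-sound words, whenever this value is defined. Its loop depth is $2k-1$ with write-once booleans, or $k$ with resettable ones.*

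*Proof.* The result is stored using one fresh boolean per colour. A loop can be confined to $B_k(z)$ by two write-once booleans, which record that the block has opened and closed.

Let $k=1$. The bit of weight $2^{i-1}$ in the index of $x$ is 0 exactly when the first letter after $x$ from $\{a_i,\dots,a_n,]_1\}$ is $a_i$. So $n$ successive loops compute the index. One more loop waits for the first $[_1$ after $z$. Then, for $i=n,\dots,1$, it waits for the next $a_i$ if the corresponding bit is 1. The next 1-cell is the required one. This loop records its progress in $O(n)$ write-once booleans.

For the induction step, Lemma 8 shows that two $(k+1)$-cells $u$ and $x$ have the same index exactly when
$$V_k(y,x)=\mathsf{val}(y)\quad\text{for every $k$-cell $y$ of }B_k(u). \tag{4}$$
With write-once booleans, two additional loops suffice:

```
for each (k+1)-cell u of B_{k+1}(z):
    let differs in
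        for each k-cell y of B_k(u):
            if V_k(y,x) ≠ val(y) then differs := true
        if not differs then record val(u)
```

With resettable booleans, one loop over $B_{k+1}(z)$ suffices. At a $(k+1)$-cell, it stores the value and resets `differs`. At a $k$-cell, it performs the comparison. At $]_k$, it records the stored value unless `differs` is set. ∎

A write-once program can save the second loop by printing its comparisons and letting the postcondition combine them. We use the following output format.

A *1-report* is a word in $\#^*$, and is *true* if it is empty. A *$(j+1)$-report* is a possibly empty sequence of $j$-reports, each enclosed in brackets $\langle_{j+1}$ and $\rangle_{j+1}$. It is true if all the enclosed reports are false. At every level, concatenation is conjunction. There is also a fixed false report, namely $\#$ for $j=1$ and $\langle_j\rangle_j$ for $j\ge2$.

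Truth of a $j$-report is expressed by a fixed $\Pi_j$ sentence. This is clear for $j=1$. For $j+1$, quantify universally over two positions. If they are matching brackets, which is a $\Pi_1$ condition, require the $\Sigma_j$ property that the report between them is false.

**Lemma 10.** *For $1\le j\le k\le K$ and each colour $c$, there is a write-once statement $G_k^j(x,z,c)$ of polynomial size and loop depth $2k-j$ with the following property. On $k$-sound words where $V_k(x,z)$ is defined, it prints a $j$-report that is true exactly when $V_k(x,z)=c$.*

*Proof.* For $j=1$, apply Lemma 9 and print $\#$ if the result differs from $c$.

The statement $G_{k+1}^{j+1}(x,z,c)$ runs one loop $y$ over the positions of $B_{k+1}(z)$:

- at a $(k+1)$-cell, it prints $\langle_{j+1}$, followed by a false $j$-report if $\mathsf{val}(y)=c$;
- at a $k$-cell, it runs $G_k^j(y,x,\mathsf{val}(y))$, by a case distinction on the label of $y$;
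- at $]_k$, it prints $\rangle_{j+1}$.

By (4), the $j$-report printed for a cell $u$ is true exactly when $u$ has the index of $x$ and a value other than $c$. All these reports are therefore false exactly when $V_{k+1}(x,z)=c$. The depth is $2k-j+1=2(k+1)-(j+1)$. The size is polynomial because $K$ is fixed. ∎

*Proof of hardness in Theorem 1 for $d\ge q$.* For write-once programs, take $K=\lfloor(d+q)/2\rfloor-1$, so that $K\ge q-1$.

The program prints a dummy letter, followed by an error letter if the input is not well shaped. Then, for each $k\le K$, it loops over the $k$-cells $x$. If $B_k(x)$ exists, which one inner loop decides, it runs $G_k^j(x,x,\mathsf{next}(x))$ with $j=\min(k,q-1)$. Each $k$ uses its own copy of the report alphabet. On a $k$-sound word, the result is a report that is true exactly when $(C_k)$ holds. The loop depth is at most
$$\max_{k\le K}\bigl(2k-\min(k,q-1)+1\bigr)=2K-q+2\le d .$$

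Let $\theta\in\Pi_{q-1}$ say that there is no error letter and that all $K$ reports are true. The output satisfies $\theta$ exactly when the input is $(K+1)$-sound. Hence the triple with a trivial precondition and the postcondition $\neg\theta\in\Pi_q$ is valid exactly when the tiling instance has no solution. Both specifications depend only on $d$ and $q$. Since $K$-EXPSPACE is closed under complement, hardness follows.

For resettable programs, take $K=d-1$ and print 1-reports, using the resettable statements of Lemma 9. The loop depth is $K+1=d$. ∎

### 4.3 Checking with Formulas

*Proof of hardness in Theorem 1 for $d<q$.* Here $\kappa=q\ge3$ for both kinds of programs. Take $K=q-1\ge2$. We express soundness in the precondition.

Represent a block by the positions of its two brackets. Being a $k$-block is then a $\Pi_1$ condition. For $k$-cells $x,x'$ lying in $k$-blocks $B,B'$ of a $k$-sound word, we construct a $\Sigma_k$ formula $\mathsf{same}_k(x,B,x',B')$ stating that their indices agree.

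For $k=1$, existentially choose positions $z_1,\dots,z_n$ in $B$, with $z_i$ labelled $a_i$. Require that for $j<i$, the positions $z_j$ and $x$ lie on the same side of $z_i$. By descending induction, $z_i$ must be the middle of the $Z_i$-word containing $x$. Choose $z'_1,\dots,z'_n$ likewise for $x'$, and require $x<z_i\Leftrightarrow x'<z'_i$ for all $i$.

Given $\mathsf{same}_k$ and $f\in\{\mathsf{val},\mathsf{next}\}$, define the $\Pi_k$ formula
$$\mathsf{agree}_k^f(B,B'):=\forall\ k\text{-cells }x\in B,\ x'\in B'\ \bigl(\mathsf{same}_k(x,B,x',B')\Rightarrow f(x)=\mathsf{val}(x')\bigr).$$
The formula $\mathsf{same}_{k+1}$ existentially chooses two $k$-blocks, states that they begin immediately after $x$ and $x'$, and applies $\mathsf{agree}_k^{\mathsf{val}}$ to them. It is $\Sigma_{k+1}$, and it is correct by Lemma 8.

Condition $(C_k)$ says that $\mathsf{agree}_k^{\mathsf{next}}$ holds for all pairs of consecutive $k$-blocks. This is a $\Pi_{\max(k,2)}$ sentence. Together with Lemma 7, we obtain a $\Pi_K$ sentence of polynomial size that expresses $(K+1)$-soundness on nonempty words.

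A dummy existential quantifier in front excludes the empty word, and gives $\varphi\in\Sigma_q$. The triple $\{\varphi\}\ \mathtt{skip}\ \{\exists x\,(x=x)\}$ is valid exactly when the tiling instance has no solution. This completes the proof of Theorem 1. ∎

## 5 Compiling High Level For Programs

The high-level language of [8] adds nested lists, immutable list variables, nonrecursive functions, and loops `for (i,v) in e` over computed lists. Lists are built with `yield`. A backward loop visits the same pairs of index and element as a forward one, in the opposite order. We use three restrictions from [8]: functions take no boolean arguments, names are not shadowed, and two indices are compared only if they refer to the same list expression.

**Core syntax.** We first remove some constructs, at polynomial cost. Steps A, B and F of [8] remove comparisons with list constants, list constants, and returns of lists. A list constructor becomes a call to a function that yields its arguments. Boolean results are encoded by two characters. Using a flag and a default value, a function that computes a character is made to run to its end and execute exactly one instruction `emit e`, which gives its result.

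Expressions are now variables, character constants and calls. In particular, they mention no booleans. Atomic conditions are booleans, comparisons of indices, and tests $e=a$ on characters.

**Expanded depth.** We assign to each expression a vector with one entry for each list level, outermost first, and a last entry for characters. A statement receives a vector of the length dictated by the result type of its function.

- The input has vector $(1,0)$, and a character constant has vector $(0)$.
- `emit e` has the vector of $e$, and `yield e` has this vector preceded by $0$. Assignments and `skip` have the zero vector. Boolean declarations change nothing.
- Sequences and conditionals take componentwise maxima. A conditional also raises its first entry to at least the entry of each character it tests.
- A call or a list definition has the vector of its body, where each bound variable has the vector of its expression.
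- Consider `for (i,v) in e do s`, where $e$ has vector $(h,\bar h)$. Compute the vector $(g,\bar g)$ of $s$, giving $v$ the vector $\bar h$. The loop has vector $(h+g,\bar g)$ if it is forward, and $(h+\max(g,1),\bar g)$ if it is backward.

The *expanded depth* of a program is the sum of the two entries for its main function. For a simple program with forward loops only, it equals the loop depth.

**Theorem 11.** *A high-level for-program of expanded depth $D$ can be compiled, in triply exponential time, into an equivalent write-once simple for-program of loop depth at most $D$.*

*Consequently, fix $D,q\ge2$ and let $\kappa=\max(q,\lfloor(D+q)/2\rfloor)$. Verifying high-level programs of expanded depth at most $D$, with $\Sigma_q$ preconditions and $\Pi_q$ postconditions, is in $(\kappa+2)$-EXPSPACE and is $(\kappa-1)$-EXPSPACE-hard.*

**Generators.** We represent values by code. A *0-generator* is a simple statement that prints exactly one letter. An *$(m+1)$-generator* is a simple statement that has, in place of print instructions, instructions `yield G` with $G$ an $m$-generator. Generators may have free position variables, but no free booleans. Given the input and these positions, a generator denotes a character or a nested list. Its loop depth does not count the loops inside its yielded generators.

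**Reversal.** The backward expansion of [8], which follows [1], recovers the booleans by running the whole generator again at each yield. This can double the depth. We instead replay a part of the generator at each loop.

**Lemma 12.** *A list generator $G$ of loop depth $h$ has a reversal of size $O(|G|^2)$ and loop depth at most $h+1$. Each yield instruction of $G$ occurs once in the reversal, under loops with the same variables. The reversal executes the same yields, with the same values of these variables, in the opposite order.*

*Proof.* We define $\mathrm{rev}(s)$ for every substatement $s$, with the following invariant. It never assigns to its free booleans, and when started in $\beta$, it performs in reverse the yields of $s$ started in $\beta$.

Let $\mathrm{mute}(s)$ be $s$ with its yields replaced by `skip`. Let `copy {t}` declare fresh copies of the booleans in scope, initialize them by `if b then b' := true`, and run $t$ on the copies.

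Yields and `skip` are unchanged, and assignments become `skip`. Reversal commutes with conditionals and declarations. The other cases are:

```
rev(s1 ; s2)     = copy { mute(s1) ; rev(s2) } ; rev(s1)

rev(for→ x do s) = for← x do copy {
                       (for→ x' do if x' < x then mute(s)[x'/x]) ;
                       rev(s) }
```

Backward loops are symmetric. In each case, the muted code computes exactly the valuation in which the original execution enters the statement being reversed. The invariant follows by induction.

Each node of $G$ contributes $O(|G|)$ new nodes. A loop of depth $h$ becomes one loop around two statements of depth at most $h$, by induction. This gives both bounds. ∎

For example, $m$ nested reversals of a one-loop generator now have depth at most $m+1$. The rule stated in [8] gives depth $2^m$.

*Proof of Theorem 11.* We translate expressions into generators, and statements into generator code. An environment maps each list or character variable to a generator. It maps each index variable to a generator, one of its yield instructions, and the variables of the loops around that instruction. Bound names are kept distinct whenever code is copied.

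1. The input is `for→ x do yield (print label(x))`, and a constant $a$ is `print a`. Variables are looked up in the environment.
2. For a call or a list definition, translate the arguments, bind them, and translate the body.
3. If $e$ translates to $G$, then `yield e` becomes `yield G`, and `emit e` becomes $G$.
4. A test $e=a$ is computed into a fresh boolean just before its conditional. To do so, run the generator of $e$ with each print replaced by a comparison with $a$.
5. For a loop over $e$, take the generator $G$ of $e$, reversed by Lemma 12 if the loop is backward. Replace each `yield H` by the translation of the body. In this translation, the element variable denotes $H$, and the index variable denotes this yield instruction of $G$.
6. Two compared indices refer to the same expression, and hence to the same generator $G$, up to renaming. Compare the variables of the loops common to their two yields lexicographically, following the directions of these loops in $G$. Break ties by textual order in $G$.

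The remaining constructs are kept. The substitution in rule 5 and the comparison in rule 6 are those of [8].

Assume that the environment represents the current values of the variables. By induction on the program with its calls unfolded, each translated expression denotes its original value, and each translated statement produces the same values and updates the original booleans in the same way. For rule 5, this uses Lemma 12 and the fact that $G$ and the body have disjoint booleans. For rule 6, the stated order is the order in which $G$ executes its yields.

The same induction shows that the vectors bound the loop depth at each level of a generator. Indeed, in rule 5 the body is inserted under at most $h$ loops, and the rest of the code has depth at most $h$, or $h+1$ after reversal. Finally, replacing each `yield H` by $H$ in the main generator gives a simple program of loop depth at most $D$.

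For the size, let $u(t)$ be the size of a term $t$ when each call also counts, recursively, the body of the called function. This is at most exponential in the size of the program. Let $m$ bound the sizes of the generators in the environment and exceed a suitable constant. We claim that the translation of $t$ has size at most $m^{4^{u(t)}}$.

For a loop over $e$ with body $s$, put $M=m^{4^{u(e)}}$. By induction, the translation has size at most
$$O(M^2)+M\cdot M^{4^{u(s)}}\le M^{4^{u(s)+1}}=m^{4^{u(e)+u(s)+1}} .$$
For calls and definitions, apply the bound for the body to the bound for the arguments. A comparison of indices has size $O(m)$. The other cases add sizes, up to constant factors. This proves the claim, so the size is triply exponential. The same recurrence bounds the running time, up to a polynomial.

The complexity upper bound now follows from Theorem 1. The write-once programs of Section 4 use forward loops only, so their expanded depth is their loop depth. This gives the lower bound. ∎

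## 6 Conclusion

For simple for-programs with fixed $d,q\ge2$, we have determined the height of the tower needed to verify first-order Hoare triples. In particular, for fixed $q$, the ban on resetting booleans halves this height, up to an additive constant.

**Fixed alphabets.** Our reductions use a number of letters that grows with the instance. The upper bounds remain valid over a fixed alphabet, but we do not claim that they are tight there.

**High-level programs.** Theorem 11 leaves a gap of three exponentials, caused by the size of the compiled program. Closing it calls for a finer analysis of code shared through function calls.

**Implementation.** Our results concern worst-case complexity, and the procedure has not been implemented. It remains to be seen whether Lemmas 6 and 12 help on the examples of [8].

## A Appendix

*Proof of Lemma 2.* Consider a word $u$ with a tuple $\bar x$ of positions. Its *$r$-description* records the order and equalities among $\bar x$, the letters at these positions, and the $\tau_r$-values of the possibly empty factors into which they cut $u$. A 0-description determines every quantifier-free formula.

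Let $r\ge1$, and let $\bar y$ be a tuple of at most $n$ new variables. As $\bar y$ ranges over the positions, the $(r-1)$-descriptions of $(u,\bar x,\bar y)$ are exactly those obtained as follows. Choose one $r$-pattern from each $\tau_r$-value in the description of $(u,\bar x)$. Then place $\bar y$ on the old positions and on the letters of the chosen patterns, covering all of the latter.

A formula with $r$ quantifier blocks can therefore be evaluated on an $r$-description: enumerate these refinements for the outer block, and recurse. This takes space $E_r$.

Now write the sentence as $\exists\bar x\,\theta$, where $\theta$ has $q-1$ blocks. A $q$-pattern, together with a placement of $\bar x$ that covers its letters, is a $(q-1)$-description. The descriptions obtained from the patterns matched by $u$ are exactly those realized in $u$. The required set thus consists of the patterns for which some placement makes $\theta$ true. Membership in it is decidable in space $E_{q-1}$. ∎
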